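# With Fixed Weights, Determinantal Client Scheduling Gains at Most a Constant Factor over Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are used in federated learning to schedule diverse clients. Drawing one client from each of $m$ clusters is a very special DPP, so one may expect general kernels to do much better. We show that they cannot, as long as the aggregation weights are fixed before the cohort is drawn. Call a scheduler of exactly $m$ clients *repulsive* if no two clients are positively correlated. Every $m$-DPP with a symmetric kernel is repulsive. For every repulsive scheduler, there is a random partition into $m$ clusters such that one reweighted draw per cluster has the same mean and at most an absolute constant times the variance. This holds for all client updates at once and in every dimension. For an $m$-DPP, fewer than $3m$ clustered draws lose nothing in variance. If the clustered scheduler must keep $m$ draws together with the original weights and participation rates, it loses a factor $O(\log m)$, and this order is tight over repulsive schedulers. We also derive lower bounds on gradient variance and convergence under unbiased repulsive scheduling.

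## 1 Introduction

In federated learning (FL), a server hears from only $m$ of its $N$ clients in each round. Similar clients send redundant updates, so it is natural to make them unlikely to be scheduled together. DPPs are the standard model of such repulsion. Xu et al. (2026) build a DPP kernel from client gradients and quality scores, and their algorithm ADCS aggregates the selected updates with weights fixed in advance.

Their bias analysis assumes that the gradients form tight, well-separated clusters. It shows that the most likely cohort then comes from $m$ distinct clusters. In that setting, however, the server could simply draw from the clusters. The case for a general kernel must rest on populations with overlapping groups, many scales, or no groups at all. This raises a basic question: *how much can diversity gain over clustering on an arbitrary population, with the best possible kernel?*

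Two features make the question difficult. A kernel can couple all clients and need not resemble a partition. The updates are also arbitrary vectors in high dimension, so arguments based on densities or grids do not apply.

We answer the question for all repulsive schedulers with a fixed cohort size and weights fixed before the draw. Our contributions are as follows.

- We simulate every $m$-DPP by clustered sampling with the same mean. Fewer than $3m$ draws give no larger variance. With $m$ draws and the original weights and participation rates, the variance grows by a factor of at most $1+2\ln m$ (Theorem 1).
- We simulate every repulsive scheduler by one reweighted draw from each of $m$ disjoint clusters, losing only an absolute constant in variance (Theorem 2). Block-diagonal kernels are therefore optimal up to a constant on every population (Corollary 1).
- We determine the cost of keeping the original weights and participation rates. Over all repulsive schedulers, the worst-case factor is of order $\log m$ (Theorem 3).
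- We show that unbiased repulsive scheduling can reduce variance by a large factor only if the updates have cluster structure, in the sense of Theorem 4. We also determine its optimal convergence rate under plain averaging for quadratic clients with identity Hessians (Corollary 2).

The simulations preserve the mean, so they apply to biased schedulers too. They compare the two scheduler-dependent quantities in the convergence bound of Xu et al. (2026): the selection bias and the selection variance.

## 2 Related Work

**Client scheduling in FL.** Chen et al. (2022) optimize independent sampling probabilities. Balakrishnan et al. (2022) and Xu et al. (2026) select diverse cohorts. Fraboni et al. (2021) introduced clustered sampling for FL, which is the balanced scheduler of Section 3.3. Zhao and Zhang (2014) used stratification for stochastic gradient descent.

**Repulsive sampling.** Zhang et al. (2017) proposed DPP mini-batches and noted that stratified sampling is a special case. Zhang et al. (2019) considered general repulsive processes. Bardenet et al. (2021, 2024) showed that suitable DPPs have faster rates than independent sampling. In survey sampling, repulsion is the condition of Sen (1953) and Yates and Grundy (1953).

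The closest result known to us is due to Loonis and Mary (2019), who relate determinantal designs of *zero* variance to stratification. Theorem 2 gives a quantitative statement at every variance level and for all repulsive designs. Minimax lower bounds for integration and experimental design (Bakhvalov, 1959; Cytrynbaum, 2026) concern the worst function in a class, whereas our comparisons hold for each given population. Methods that use positive correlations (Deville and Tillé, 2004) or cohort-dependent weights (Gautier et al., 2019) lie outside our model.

**Techniques.** Algorithm 1 adapts the filtering and pairing used for $k$-median by Charikar et al. (2002). Its radii are the distance to a measure of Chazal et al. (2011). Theorem 1(b) follows the sequential sampler of Hough et al. (2006). Theorem 3 bounds transport costs through trees, as in Charikar (2002). Its lower bound is inspired by the use of linear codes in Khot and Naor (2006).

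## 3 Preliminaries

### 3.1 FL System

The server minimizes $\sum_{i=1}^N p_if_i(w)$. We fix one round and condition on the local updates $g_1,\dots,g_N\in\mathbb R^d$. A *scheduler* is a random set $S\subseteq[N]$ with $|S|=m$. Its participation rates are $\pi_i=\Pr(i\in S)$, and we discard clients with $\pi_i=0$. The server forms

$$\hat g=\sum_{i\in S}y_i,\qquad y_i=a_ig_i .$$

The weights $a_i$ and the law of $S$ may depend on all updates, but the weights may not depend on the realized $S$. We write

$$V=\mathbb E\|\hat g-\mathbb E\hat g\|^2,\qquad \mathbb E\hat g=\sum_i\pi_iy_i .$$

ADCS uses $a_i=Np_i/m$. The unbiased Horvitz–Thompson weights are $a_i=p_i/\pi_i$. *Plain averaging* means $p_i=1/N$, $\pi_i=m/N$ and $a_i=1/m$.

### 3.2 Diversity Modeling with Repulsive Schedulers

Put $c_{ij}=\pi_i\pi_j-\Pr(i,j\in S)$ for $i\ne j$, and $c_{ii}=\pi_i^2$. The scheduler is *repulsive* if every $c_{ij}\ge0$. Since $\sum_{j\ne i}\Pr(i,j\in S)=(m-1)\pi_i$, a repulsive scheduler satisfies

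$$0\le c_{ij}\le\pi_i\pi_j,\qquad \sum_jc_{ij}=\pi_i. \tag{1}$$

The indicator of $S$ has covariance $\operatorname{diag}(\pi)-c$. This gives the Sen–Yates–Grundy formula

$$V=\sum_i\pi_i\|y_i\|^2-\sum_{i,j}c_{ij}\langle y_i,y_j\rangle=\frac12\sum_{i,j}c_{ij}\|y_i-y_j\|^2. \tag{2}$$

An $m$-DPP has $\Pr(S)\propto\det L_S$ on sets of size $m$, where $L$ is symmetric and positive semidefinite. It is strongly Rayleigh. Hence it is *negatively associated*, and it remains so when conditioned to contain given clients (Borcea et al., 2009; Anari et al., 2016). Negative association means that increasing functions of disjoint sets of indicators have nonpositive covariance. It implies repulsion.

### 3.3 Clustered Schedulers

A *clustered scheduler* is given by nonzero vectors $\nu_h\in\mathbb R_{\ge0}^N$ with $\sum_h\nu_h=\pi$. Let $M_h=\sum_i\nu_{hi}$. The scheduler draws clients $I_h\sim\nu_h/M_h$ independently and outputs $\sum_hM_hy_{I_h}$. Its mean is $\sum_i\pi_iy_i$, and its variance is

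$$V_{\rm cl}=\sum_hM_h\min_{z\in\mathbb R^d}\sum_i\nu_{hi}\|y_i-z\|^2. \tag{3}$$

We use two special cases.

- It is *stratified* if the $\nu_h$ have disjoint supports. With $m$ strata, this is the $m$-DPP whose kernel has one rank-one block $\sqrt{\nu_h}\sqrt{\nu_h}^{\top}$ per stratum.
- It is *balanced* if every $M_h=1$. It then makes $m$ draws, uses the original weights, and draws client $i$ an expected $\pi_i$ times. A client may be drawn more than once.

A *randomized* clustered scheduler first draws the vectors $\nu_h$ at random. Every choice has the same mean, so the variance is the expectation of (3).

## 4 From Diverse Scheduling to Clustered Scheduling

### 4.1 Simulating an $m$-DPP

Let $H_m=\sum_{k=1}^m1/k$.

**Theorem 1 (DPP simulation).** *For every $m$-DPP, the following two randomized schedulers exist. Each depends only on the DPP, and each bound holds for all $y_1,\dots,y_N$.*

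*(a) A clustered scheduler with fewer than $3m$ draws and variance at most $V$.*

*(b) A balanced scheduler with variance at most $(2H_m-1)V$.*

*Proof.* For (a), we draw a cohort and attach each client to the member it would displace. For (b), we reveal a cohort one member at a time, and each revelation removes exactly one unit from the conditional participation rates. See Appendix A. ∎

For the cohort size $m=18$ used by Xu et al. (2026), the factor in (b) is below 6.

### 4.2 Simulating Any Repulsive Scheduler

We now remove both the extra draws and the logarithm, using only pairwise repulsion. Define

$$r_i^2=\min\Big\{\sum_j\nu_j\|y_i-y_j\|^2:\ 0\le\nu\le\pi,\ \sum_j\nu_j=1\Big\},\qquad \Gamma=\sum_i\pi_ir_i^2 .$$

Under plain averaging, $r_i^2$ is the mean squared distance from $y_i$ to its $N/m$ nearest clients. By (1), the vector $\nu_j=c_{ij}/\pi_i$ is feasible. Hence (2) shows that every repulsive scheduler satisfies

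$$V\ge\Gamma/2. \tag{4}$$

The following algorithm attains this bound up to a constant. The *mass* of a set of clients is the sum of their $\pi_i$.

> **Algorithm 1: Stratification from nearest-neighbor radii**
>
> **Input:** vectors $y_i$ and rates $\pi_i\in(0,1]$ with integer sum $m$.
>
> 1. Scan the clients in nondecreasing order of $r_i$. Make $i$ a *center* if $\|y_i-y_u\|>4r_i$ for every earlier center $u$.
> 2. Assign each client to a nearest center. Let $A_u$ be the cell of $u$ and $M_u$ its mass. Set $\delta_u=\max(0,1-M_u)$ and $b_u=\max(1,\lfloor M_u\rfloor)$. If there is only one center, go to line 6.
> 3. Let $s(u)$ be the nearest other center to $u$, at distance $D_u$. Set $K=\lfloor\sum_u\delta_u\rfloor$. Among the centers with $\delta_u>0$, let $U$ be the $4K$ with smallest $D_u$.
> 4. Greedily choose $K$ disjoint pairs of centers. Each pair is either $\{u,s(u)\}$ with $u\in U$, or $\{u,v\}\subseteq U$ with $s(u)=s(v)$ and $D_v\le D_u$.
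> 5. In each pair, delete $u$ and add $A_u$ to its partner's cell.
> 6. Divide the cell of each remaining center $v$ into $b_v$ groups, placing each client in turn in the lightest group.
> 7. Discard empty groups. Split groups arbitrarily until there are $m$.
>
> **Output:** the stratified scheduler on these groups.

**Theorem 2 (Repulsion is stratification up to a constant).**

*(a) Algorithm 1 runs in time $O(N^2(d+\log N))$. It returns $m$ strata, each of mass at most 4, with $V_{\rm cl}\le3000\,\Gamma$. Hence $V_{\rm cl}\le6000\,V$ for every repulsive scheduler with rates $\pi$.*

*(b) Every repulsive scheduler admits a randomized stratified scheduler with $m$ strata whose variance is at most $6000\,V$ for all $y_1,\dots,y_N$ simultaneously.*

*Proof.* Rounding light cells up to one draw may exceed the budget. However, the missing mass of a light cell is paid for in $\Gamma$ at the distance of a neighboring center, and this pays for enough merges. Part (b) follows from the minimax theorem. See Appendix B. ∎

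We have not optimized the constant. By part (b), the comparison also holds for a stale kernel that is reused on later updates.

To compare optimal designs, fix the updates and use Horvitz–Thompson weights. Let $V_{\rm rep}$, $V_{\rm DPP}$ and $V_{\rm strat}$ be the infimal variances over repulsive schedulers, $m$-DPPs and stratified schedulers of size $m$, all with positive rates. Let $\Gamma^\star$ be the infimum of $\Gamma$ over all such rates, with $y_i=p_ig_i/\pi_i$.

**Corollary 1.** *For all updates and all $m\le N$,*

$$\tfrac12\Gamma^\star\le V_{\rm rep}\le V_{\rm DPP}\le V_{\rm strat}\le3000\,\Gamma^\star .$$

*Proof.* The first inequality is (4), and the next two follow from inclusions of classes. Algorithm 1 draws client $i$ of stratum $h$ with probability $\pi_i/M_h$ and gives $g_i$ the weight $M_hp_i/\pi_i$. This is its Horvitz–Thompson weight, so Theorem 2 gives the last inequality. ∎

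### 4.3 Keeping the Original Weights

Algorithm 1 changes the participation rates and compensates in the weights. If both must be kept, repulsion has a logarithmic advantage, and no more.

**Theorem 3 (Tight bound for balanced scheduling).** *There are absolute constants $C,c>0$ with the following properties.*

*(a) Every repulsive scheduler with $m\ge2$ admits a randomized balanced scheduler whose variance is at most $C\log m\cdot V$ for all $y_1,\dots,y_N$.*

*(b) For infinitely many $m$, there are updates and a repulsive scheduler with plain averaging and $V>0$ such that every balanced scheduler has variance at least $c\log m\cdot V$.*

*Proof.* For (a), integer cell counts with small variance give a cheap flow that rounds the cell masses. We convert this flow into a quadratic transport plan. For (b), we place extra draws on a random coset of a code and cancel all long-range correlations by a rare perturbation. See Appendices C and D. ∎

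The scheduler in (b) is not claimed to be a DPP. We leave open whether the logarithm is needed for DPPs.

## 5 FL Convergence under Repulsive Scheduling

### 5.1 Gradient Approximation without Cluster Structure

Cluster structure is a sufficient condition in the analysis of Xu et al. (2026). The next result shows that unbiased repulsive scheduling needs some such structure.

**Theorem 4 (Variance floor).** *Let $p_i=1/N$.*

*(a) Suppose that $\|g_i\|\ge\kappa>0$ for all $i$. Let $\vartheta\in(0,\pi/2]$, and suppose that for each $i$ at most $N/(4m)$ updates, including $g_i$, make an angle smaller than $\vartheta$ with $g_i$. Then every repulsive scheduler with positive rates and Horvitz–Thompson weights has*

$$V\ge\frac{\kappa^2\sin^2\vartheta}{16m}.$$

*(b) Let $g_i=\bar g+x_i$, where the $x_i$ are independent standard Gaussian vectors in a $k$-dimensional subspace. Fix $m\ge2$ and use plain averaging. Almost surely, the least variance $V_N$ of a repulsive scheduler satisfies*

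$$\liminf_{N\to\infty}V_N\ge\frac km\Big(1-\sqrt{1-m^{-2/k}}\Big).$$

The proof is in Appendix E. In (b), uniform sampling has limiting variance $k/m$. For $m=18$ and $k=1000$, no repulsive scheduler improves on this by even 8%, although it may inspect every update.

ADCS itself uses the mode of its DPP. This is a degenerate scheduler whose error is entirely bias, so Theorem 4 does not cover it. A direct argument gives a similar conclusion. Suppose the updates are independent unit vectors with symmetric laws, and the quality scores ignore their signs. Principal minors of the Gram matrix also ignore signs, so the cross terms vanish in expectation. The mean squared error of the cohort average is then $1/m-1/N$, exactly as for uniform sampling.

### 5.2 FL Convergence Bound

Let $f_i(w)=\frac12\|w-x_i\|^2$ and $p_i=1/N$, with minimizer $w^\star$. The server runs $w^{(t+1)}=w^{(t)}-\eta_t\hat g^{(t)}$ with deterministic step sizes. Put $e_t=\mathbb E\|w^{(t)}-w^\star\|^2$. Compute $\Gamma$ from $y_i=x_i/m$ and $\pi_i=m/N$, and assume $e_0,\Gamma>0$.

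**Corollary 2.** *Suppose that in each round, conditionally on the past, the scheduler is repulsive with plain averaging. Then*

$$e_T\ge\Big(\frac1{e_0}+\frac{2T}\Gamma\Big)^{-1}.$$

*Running Algorithm 1 once and taking $\eta_t=1/(t+1)$ gives $e_T\le3000\,\Gamma/T$.*

*Proof.* Distances between the gradients $w-x_i$ do not depend on $w$. By unbiasedness and (4),

$$e_{t+1}\ge(1-\eta_t)^2e_t+\eta_t^2\Gamma/2\ge(1/e_t+2/\Gamma)^{-1}.$$

Induction gives the first claim. For the second, $w^{(T)}$ is the average of $T$ independent stratified estimates of $w^\star$, and Theorem 2 bounds their variance. ∎

On these problems, once $T\ge\Gamma/e_0$, redesigning the kernel in every round gains at most a constant factor over clustering once.

## 6 Conclusion

For a fixed cohort size and weights fixed before the draw, repulsive scheduling reduces variance by at most a constant factor beyond stratification, on every population. When the weights and participation rates must also be kept, the worst-case factor is of order $\log m$. Larger gains require positive correlations between clients or weights that depend on the realized cohort. The best constant in Theorem 2 remains open.

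## A Proof of Theorem 1

**Part (a).** Draw $S$, and set $\sigma(i)=i$ for $i\in S$. Fix a client $i$ with $\pi_i<1$. By negative association, the law of $S\setminus\{i\}$ given $i\in S$ is stochastically dominated by the law of $S$ given $i\notin S$. Strassen's theorem couples them so that the first set lies inside the second. Their sizes are $m-1$ and $m$.

When $i\notin S$, draw the smaller set from this coupling conditionally on $S$. Let $\sigma(i)$ be the one member of $S$ that it omits. For $j\ne i$,

$$\Pr(\sigma(i)=j)=(1-\pi_i)\big[\Pr(j\in S\mid i\notin S)-\Pr(j\in S\mid i\in S)\big]=\frac{c_{ij}}{\pi_i}.$$

Hence (2) gives $\mathbb E\sum_i\pi_i\|y_i-y_{\sigma(i)}\|^2=2V$.

For $j\in S$, let $\mu_j$ be the mass of $\sigma^{-1}(j)$. Divide the restriction of $\pi$ to this set into $\lceil2\mu_j\rceil$ equal vectors $\nu_h$. There are fewer than $\sum_{j\in S}(2\mu_j+1)=3m$ vectors, and each has $M_h\le1/2$. Taking $z=y_j$ in (3) bounds the expected variance by $\frac12\cdot2V=V$.

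**Part (b).** Draw $S$ and reveal its members in uniformly random order. Suppose $k$ members remain. Their conditional law is that of $S$ conditioned to contain the revealed members, with those members removed. It is therefore repulsive. Denote its rates, coefficients and variance by $\pi^{(k)}$, $c^{(k)}$ and $V_k$. The law of total variance gives $\mathbb EV_k\le V$.

The next member $J$ equals $i$ with probability $\pi_i^{(k)}/k$. In that case $\nu_k=\pi^{(k)}-\pi^{(k-1)}$ has entries $c^{(k)}_{ij}/\pi_i^{(k)}$, so it is a probability vector by (1). Since $\pi^{(0)}=0$, the vectors $\nu_k$ sum to $\pi$ and define a balanced scheduler.

Let $\bar y_k=\sum_j\nu_{kj}y_j$. Applying (2) to the conditional law gives

$$\mathbb E\sum_j\nu_{kj}\|y_j-\bar y_k\|^2=\frac{2\,\mathbb EV_k}{k}-\mathbb E\|y_J-\bar y_k\|^2 .$$

The vector $y_J-\bar y_k$ is the increment of the martingale $\mathbb E[\hat g\mid\text{revealed members}]$. Its expected squared increments sum to $V$. Summing over $k$ bounds the variance by $2H_mV-V$. ∎

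## B Proof of Theorem 2

**Step 1: The cells are heavy and cheap.** Let $d_i$ be the distance from $y_i$ to its center in line 2. By line 1, each client $i$ has a center $v$ with $r_v\le r_i$ and $\|y_i-y_v\|\le4r_i$. Hence

$$\sum_i\pi_id_i^2\le16\Gamma. \tag{5}$$

If there is only one center, its mass is $m\ge1$ and we go to Step 3. Otherwise, line 1 places any two centers $u,v$ more than $4\max(r_u,r_v)$ apart, so $D_u>4r_u$.

A client $j\notin A_u$ is at least as close to another center as to $u$, so $\|y_j-y_u\|\ge D_u/2$. The vector $\nu$ defining $r_u$ puts mass at least $\delta_u$ outside $A_u$. Therefore

$$\delta_uD_u^2\le4r_u^2,\qquad\text{and so}\qquad \delta_u\le\tfrac14,\quad M_u\ge\tfrac34. \tag{6}$$

We also have $r_u\le2r_i$ for every $i\in A_u$. To see this, take the center $v$ above. If $v=u$, the claim is immediate. Otherwise $4r_u<\|y_u-y_v\|\le2\|y_i-y_v\|\le8r_i$. Thus $\frac34r_u^2\le4\sum_{i\in A_u}\pi_ir_i^2$, and (6) gives

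$$\sum_u\delta_uD_u^2\le\tfrac{64}3\Gamma. \tag{7}$$

**Step 2: There are enough cheap merges.** The numbers $4\delta_u$ lie in $[0,1]$ and sum to at least $4K$. Hence $U$ exists, and its choice gives

$$\sum_{u\in U}D_u^2\le\sum_u4\delta_uD_u^2\le\tfrac{256}3\Gamma. \tag{8}$$

Consider a maximal family of $P$ disjoint pairs of the two allowed types. If $u\in U$ is unmatched, then $s(u)$ is matched. Two unmatched members of $U$ cannot have the same $s(u)$. So $U$ has at most $2P$ unmatched members and at most $2P$ matched members. This gives $P\ge K$, and line 4 succeeds. Each deleted center $u$ belongs to $U$ and is within $2D_u$ of its partner.

**Step 3: Budget and variance.** Since $b_u\le M_u+\delta_u$, the integer $\sum_ub_u$ is at most $m+K$. Each of the $K$ deletions lowers it by one, so line 6 creates at most $m$ groups. Line 7 is possible because $N\ge m$.

After merging, the cell of $v$ has mass at most $M_v+1\le3b_v$. Its lightest group therefore always has mass at most 3. Since $\pi_i\le1$, every final group has mass at most 4.

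In (3), take $z$ to be the center of the merged cell. A client of a deleted cell $A_u$ is within $d_i+2D_u$ of this center, and $M_u<1$. By (5) and (8),

$$V_{\rm cl}\le4\Big(2\sum_i\pi_id_i^2+8\sum_{u\in U}D_u^2\Big)\le4\Big(32+\frac{2048}3\Big)\Gamma\le3000\,\Gamma.$$

Computing and sorting the pairwise distances dominates the running time. Together with (4), this proves (a).

**Step 4: One scheduler for all updates.** Every estimator here has the form $\sum_i\xi_iy_i$. Its variance is $\langle\operatorname{Cov}\xi,Y\rangle$, where $Y$ is the Gram matrix of the $y_i$. Let $\Sigma$ be this covariance for the repulsive scheduler. Let $\mathcal C$ be the convex hull of the covariances of stratified schedulers with $m$ strata.

Every positive semidefinite $Y$ is a Gram matrix. So (a) gives

$$\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \min_{\Sigma'\in\mathcal C}\ \langle\Sigma'-6000\,\Sigma,Y\rangle\le0 .$$

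Both sets are compact and convex. The minimax theorem yields $\Sigma'\in\mathcal C$ with $\Sigma'\preceq6000\,\Sigma$, which proves (b). ∎

## C Proof of Theorem 3(a)

The covariances of balanced schedulers form a compact set. By the argument in Step 4 of Appendix B, it suffices to treat fixed $y_1,\dots,y_N$.

Let $W$ be the quadratic Wasserstein distance between measures of total mass $m$. A transport plan from $\sum_i\pi_i\delta_{y_i}$ to $m$ unit atoms defines a balanced scheduler, with one $\nu_h$ per atom. By (3), its variance is at most the quadratic cost of the plan.

Use the cells from line 2 of Algorithm 1. By (6), there are at most $4m/3$ of them. Let $M$ be the measure with mass $M_u$ at each center. By (4) and (5), $W^2(\pi,M)\le32V$. By the triangle inequality, it remains to find nonnegative integer masses $z_u$ at the centers with $W^2(M,z)=O(\log m)V$. This is trivial if there is one center.

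**Step 1: Contracting the cells.** Put $\ell_{uv}=\|y_u-y_v\|^2$ and $C_{uv}=\sum_{i\in A_u,j\in A_v}c_{ij}\ge0$. For $i\in A_u$ and $j\in A_v$, we have $\ell_{uv}\le3(d_i^2+\|y_i-y_j\|^2+d_j^2)$. Hence (1), (2), (4) and (5) give

$$\sum_{u<v}C_{uv}\ell_{uv}\le3V+3\sum_i\pi_id_i^2\le99V. \tag{9}$$

Let $Z_u=|S\cap A_u|$, and let $Z'$ be an independent copy of $Z$. For any set $B$ of centers, integrality and (2) give

$$\mathbb E|Z(B)-M(B)|\le\mathbb E|Z(B)-Z'(B)|\le2\operatorname{Var}Z(B)=2\sum_{u\in B,\,v\notin B}C_{uv}. \tag{10}$$

**Step 2: A cheap rounding flow.** Let $\rho$ be the shortest-path metric on the centers with edge lengths $\ell_{uv}$. Fakcharoenphol et al. (2004) show that any metric $\rho$ on $n$ points admits a random tree metric $\tau\ge\rho$ with $\mathbb E\tau(u,v)\le O(\log n)\rho(u,v)$ for all pairs.

On a tree, the linear cost of transporting $M$ to $Z$ is $\sum_e\tau_e|Z(B_e)-M(B_e)|$. Here $\tau_e$ is the length of edge $e$, and $B_e$ is the set of centers on one side of it. By (10), the expectation over $S$ is at most $2\sum_{u<v}C_{uv}\tau(u,v)$. By (9), its expectation over the tree is $O(\log m)V$.

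Fix an outcome that meets this bound, and route its transport plan along shortest paths for $\rho$. We obtain a flow $f$ on the complete graph of centers such that

$$\sum_e|f_e|\ell_e=O(\log m)V,\qquad z_u:=M_u+\operatorname{in}(u)-\operatorname{out}(u)\in\mathbb Z. \tag{11}$$

A minimum-cost flow with the same net inflows can be taken to be supported on a forest. Now subtract the nearest integer from each signed edge flow. This preserves (11), with a new integer vector $z$, and makes $|f_e|\le1/2$. Some $z_u$ may be negative at this stage.

**Step 3: Bounding the outflows.** Root each tree of the forest. For a vertex $u$, consider the children that receive positive flow from $u$. Scan them from farthest to nearest, and close a batch as soon as its total flow reaches $1/4$. The final batch may be incomplete. The last member of a batch is its *leader*. The other members of a batch receive less than $1/4$ in total.

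Replace this star by the following tree on the same vertices:

- Join each non-leader to its leader.
- Join each leader to the leader of the next batch.
- Join the final leader to $u$.

Reroute the star's flows along this tree, and again subtract nearest integers. The stars are edge-disjoint, so doing this for every $u$ leaves a forest. The vector $z$ remains integral.

We compare the new costs with the old ones. The edge of a non-leader keeps its flow, and its $\ell$ grows by a factor of at most 4. The edge from the leader $v$ of a non-final batch to the next leader costs at most $\frac12\cdot4\ell_{uv}$. That batch previously cost at least $\ell_{uv}/4$. The edge to $u$ is the shortest edge of the old star and carries at most the star's total flow. Thus the total cost grows by a factor of at most $4+8+1=13$.

As a child, a vertex now sends at most $1/2$ along each of at most two edges, and less than $1/4$ to non-leaders. As a parent, it sends at most $1/2$. Hence $\operatorname{out}(u)<7/4$. Since $M_u\ge3/4$, we get $z_u>-1$, and so $z_u\ge0$.

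**Step 4: From flow to quadratic transport.** The directed flow is acyclic, so we can process the vertices in topological order. At $u$, form the outgoing mass from its own mass first. Make up any shortfall with a proportional share of all incoming mass, which is possible because $z_u\ge0$. Send this same mixture along every outgoing edge.

At least $3/7$ of the outgoing mass originates at $u$. By induction, the fraction of any edge's flow that is making its $j$th hop is at most $(4/7)^{j-1}$. By Cauchy–Schwarz, mass that crosses the edges $e_1,e_2,\dots$ has squared displacement at most

$$\Big(\sum_j\sqrt{\ell_{e_j}}\Big)^2\le2\sum_jj^2\ell_{e_j}.$$

Consequently,

$$W^2(M,z)\le2\sum_{j\ge1}j^2(4/7)^{j-1}\sum_e|f_e|\ell_e=O(\log m)V.\qquad∎$$

## D Proof of Theorem 3(b)

Let $n$ be a large multiple of 10, and put $\epsilon=2^{-n/10}$. Place three clients with $y_i=u$ at every vertex $u\in\{0,1\}^n$. Set $N=3\cdot2^n$ and $m=(1+\epsilon)2^n$. We identify the cube with $\mathbb F_2^n$, write $|a|$ for Hamming weight, and put $\chi_a(u)=(-1)^{a\cdot u}$.

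**Step 1: A random coset.** A uniformly random subspace $H$ of dimension $n/10$ contains a given $a\ne0$ with probability at most $2^{-n}/\epsilon$. By Hoeffding's inequality, at most $2^ne^{-n/8}$ vectors have weight at most $n/4$. So with probability at least $1/2$, $H$ contains no nonzero vector of such weight. Condition on this event, and let $q_a=\Pr(a\in H)$. For $a\ne0$, we have $q_a\le2^{1-n}/\epsilon$, and $q_a=0$ unless $|a|>n/4$.

Let $t$ be an independent uniform vertex, and define

$$X_u=\mathbf 1\{u+t\in H^\perp\}=\epsilon\sum_{a\in H}\chi_a(t)\chi_a(u).$$

Then $\sum_uX_u=\epsilon2^n$, $\mathbb EX_u=\epsilon$, and $\operatorname{Cov}X=\epsilon^2\sum_{a\ne0}q_a\chi_a\chi_a^\top$.

**Step 2: Canceling long-range correlations.** For $a\ne0$, put

$$\beta_a=8\epsilon2^{-n}\frac{|a|}n-\epsilon^2q_a .$$

Step 1 gives $\beta_a\ge0$, and $\sum_a\beta_a\le4\epsilon\le1$. Independently of $X$, let $X'$ equal $\chi_a$ or $-\chi_a$ with probability $\beta_a/2$ each, and zero otherwise.

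The counts $Z_u=1+X_u+X'_u$ lie in $\{0,1,2,3\}$, have mean $1+\epsilon$, and sum to $m$. Their covariance is $\frac{8\epsilon}n2^{-n}\sum_a|a|\chi_a\chi_a^\top$. Write $|a|=\frac12\sum_l(1-\chi_a(e_l))$, where the $e_l$ are the unit vectors. Orthogonality of characters then gives

$$\operatorname{Cov}(Z_u,Z_v)=\begin{cases}4\epsilon,&u=v,\\-4\epsilon/n,&|u+v|=1,\\0,&\text{otherwise}.\end{cases}$$

Given $Z$, select $Z_u$ of the three clients at each vertex uniformly and independently. Every client has rate $(1+\epsilon)/3=m/N$. Clients at different vertices have covariance $\operatorname{Cov}(Z_u,Z_v)/9\le0$. Two clients at the same vertex are both selected with probability

$$\frac{\mathbb EZ_u(Z_u-1)}6=\frac{5\epsilon+\epsilon^2}6\le\frac19\le\Big(\frac mN\Big)^2 .$$

The scheduler is therefore repulsive. The cube has $n2^{n-1}$ edges of unit length, so (2) gives $V=2\epsilon2^n$.

**Step 3: Every balanced scheduler is worse.** On the cube, squared Euclidean distance equals Hamming distance. The variance of one draw is half the expected Hamming distance between two independent copies. It is thus at least half the expected distance to the best fixed vertex. Let $z_u$ count the draws whose best vertex is $u$. Then $2V_{\rm cl}$ is at least the Hamming cost of transporting mass $1+\epsilon$ at every vertex to $z$.

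Let $B=\{u:z_u\ge2\}$, which is nonempty because $m>2^n$. Each vertex of $B$ imports mass at least $1-\epsilon$. If $|B|\ge n\epsilon2^n$, the cost is therefore at least $n\epsilon2^n/2$.

Suppose instead that $|B|<n\epsilon2^n$. A Hamming ball of radius $n/100$ has at most $2^{0.081n}$ vertices. So the fraction of vertices within this distance of $B$ is at most $n2^{-0.019n}\le1/2$. The function $\phi(u)=\operatorname{dist}(u,B)$ is 1-Lipschitz and vanishes on $B$, while $z_u\le1$ outside $B$. Hence the cost is at least

$$\sum_u\phi(u)(1+\epsilon-z_u)\ge\epsilon\sum_u\phi(u)\ge\frac{n\epsilon2^n}{200}.$$

In both cases $V_{\rm cl}\ge nV/800$, and $n\ge\log_2m-1$. Taking expectations extends the bound to randomized balanced schedulers. ∎

## E Proof of Theorem 4

**Part (a).** Let $B_i$ be the set of clients whose update makes an angle smaller than $\vartheta$ with $g_i$. By symmetry,

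$$\sum_i\pi(B_i)=\sum_j\pi_j|B_j|\le N/4 .$$

So the set $G=\{i:\pi(B_i)\le1/2\}$ has at least $N/2$ members. For $j\notin B_i$, we have $\|y_i-y_j\|\ge\|y_i\|\sin\vartheta$. Hence $r_i^2\ge\frac12\|y_i\|^2\sin^2\vartheta$ for $i\in G$. Since $y_i=g_i/(N\pi_i)$, inequality (4) and Cauchy–Schwarz give

$$V\ge\frac{\kappa^2\sin^2\vartheta}{4N^2}\sum_{i\in G}\frac1{\pi_i}\ge\frac{\kappa^2\sin^2\vartheta}{4N^2}\cdot\frac{|G|^2}m\ge\frac{\kappa^2\sin^2\vartheta}{16m}.$$

**Part (b).** By (1), $\gamma=c/m$ is a distribution on pairs with uniform marginals and $\gamma_{ij}\le m/N^2$. Put $s_N=\frac1N\sum_i\|x_i\|^2$. Formula (2) is translation invariant, so

$$mV=s_N-\mathbb E_\gamma\langle x_i,x_j\rangle .$$

Let $\varrho=\sqrt{1-m^{-2/k}}$, so that $(1-\varrho^2)^{-k/2}=m$. The density of a $\varrho$-correlated standard Gaussian pair, relative to an independent pair, is

$$\Lambda(x,x')=m\exp\left(\frac{2\varrho\langle x,x'\rangle-\varrho^2(\|x\|^2+\|x'\|^2)}{2(1-\varrho^2)}\right).$$

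Thus $\mathbb E\Lambda(x_1,x_2)=1$. Also $\mathbb E\Lambda(x_1,x_1)<\infty$, because $\varrho/(1+\varrho)<1/2$. The strong laws for averages and U-statistics give, almost surely, $s_N\to k$ and

$$\lambda_N:=N^{-2}\sum_{i,j}\Lambda(x_i,x_j)\to1 .$$

By Jensen's inequality, $\mathbb E_\gamma\log\Lambda\le\log\mathbb E_\gamma\Lambda\le\log(m\lambda_N)$. Rearranging gives

$$\mathbb E_\gamma\langle x_i,x_j\rangle\le\varrho s_N+\frac{1-\varrho^2}{\varrho}\log\lambda_N .$$

The right side does not depend on the scheduler. Hence $\liminf_N mV_N\ge k(1-\varrho)$. ∎
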